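# Minimax Bayesian Optimization with Informative Observation Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian optimization in which an experiment can fail, and the disturbance that causes the failure can also affect the measurement. The successful observations are then biased, and no algorithm can reliably recommend a good input. We ask whether the learner can still carry out a successful experiment at a nearly optimal input, and how quickly. We determine the minimax rates on $[0,1]^d$. When a failure occurs because one disturbance crosses a threshold, the rate for the squared exponential kernel is $T^{-(d+3)/(2d)+o(1)}$. This holds with an unknown joint law of disturbance and noise, and with a success function that is only Hölder continuous. With $m\le\min\{4,d\}$ recorded causes of failure and smooth thresholds, the exponent is $(d+4-m)/(2d)$. With two unrecorded causes, nothing beats grid search. For Matérn kernels and smooth thresholds, our upper and lower bounds match up to constants.

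## 1 INTRODUCTION

Bayesian optimization (BO) is often applied to experiments that return no value on some trials. Iwazaki et al. [2025] model this by an objective $f$ and a success function $g$, both in reproducing kernel Hilbert spaces (RKHSs). Their regret is the gap in $f$ between the optimum and the best *successful* experiment. The learner need not know which experiment that was.

Failure and noise often have a common origin. A temperature fluctuation may spoil a synthesis when it is large and shift the measurement when it is small. We call such failures *informative*. The assumptions of Iwazaki et al. [2025] allow them: the second footnote of that paper notes that independence of output and success label is not assumed. Its confidence bound for $f$, however, needs the noise to remain centered given success.

With informative failures, objectives with different maximizers can generate identically distributed data. This rules out vanishing regret for a recommended point, and it rules out sublinear cumulative regret. It leaves open the regret of the best successful experiment. We therefore ask: **how fast can a learner succeed near an optimum that it cannot identify?**

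**Contributions** Define
$$\alpha_m=\frac2d+\Big(1-\frac md\Big)\frac{\nu-2}{2\nu+d}.$$
The table gives the exponent $\alpha$ of the regret $T^{-\alpha+o(1)}$ for Matérn and squared exponential (SE) kernels. The first three rows are minimax rates. The second covers every $m\le\min\{4,d\}$, and larger $m$ for some $\nu$.

| Failure mechanism | Matérn, $\nu>2$ | SE |
|---|---|---|
| One cause, $g$ only Hölder | $\alpha_1$ | $(d+3)/(2d)$ |
| $m$ recorded causes | $\alpha_m$ | $(d+4-m)/(2d)$ |
| Two unrecorded causes, or arbitrary dependence | $2/d$ | $2/d$ |
| Uninformative failures: upper bounds of Iwazaki et al. [2025] | below $\nu/(2\nu+2d)$ | below $1/2$ |

In Sec. 3, we show that the existing SF-GP-UCB algorithm can have constant regret. We then settle the third row and give an algorithm for the second. In Sec. 4, we show that with one cause the function $g$ need not be learned. The resulting bound improves polynomially on the last row, even when failures are uninformative. In Sec. 5, we give matching lower bounds.

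**Related Works** Besides Iwazaki et al. [2025], regret bounds exist for deterministic failures [Iwazaki et al., 2023] and for censored finite-armed and linear bandits [Guinet et al., 2022]. Mahrooghi et al. [2024] allow outcome-dependent missingness with finitely many arms. They restore identifiability through an auxiliary variable, which we do not have.

Our threshold mechanism is the sample selection model of Heckman [1979] with an unknown error law. Its identification problems are well known [Das et al., 2003, Honoré and Hu, 2020]. The idea of cancelling the bias by comparing inputs with equal selection probability is due to Ahn and Powell [1993].

Without failures, the optimal exponents for a recommended point are $\nu/(2\nu+d)$ and $1/2$ [Scarlett et al., 2017, Vakili et al., 2021]. Those lower bounds do not apply to the best query. Kim et al. [2026] discuss the difference between the two criteria. To our knowledge, no minimax rates were known for optimization under unidentified selection bias. Our main geometric tool is the Yomdin–Gromov lemma, in the form of Binyamini and Novikov [2020].

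## 2 PRELIMINARIES

**Problem Settings** Let $\mathcal X=[0,1]^d$. At step $t$, a possibly randomized learner picks $x_t\in\mathcal X$ and sees a label $c_t\in\{0,1\}$ with conditional mean $g(x_t)$. It sees $y_t=f(x_t)+\epsilon_t$ only if $c_t=1$.

**The Learner's Goal and Regret** Let $x^*$ maximize $f$ on $\{g>0\}$. The regret is
$$r_T=f(x^*)-\max_{t\le T:\,c_t=1}f(x_t),$$
with $r_T=\infty$ if every trial fails. Fix $\delta\in(0,1/2)$. For a class $\mathcal P$ of instances, $R_T(\mathcal P)$ is the infimum of all $\rho$ such that some algorithm has $\mathbb P(r_T>\rho)\le\delta$ throughout $\mathcal P$.

**Regularity Assumptions** The kernel $k$ is SE or Matérn with smoothness $\nu>2$. It has lengthscale $\ell$, and $k(x,x)=1$.

**Assumption 2.1.** Given the past and $x_t$, the noise $\epsilon_t$ is centered and $\sigma$-sub-Gaussian.

**Assumption 2.2.** We have $\|f\|_k\le B$, the maximizer $x^*$ exists, and $g(x^*)\ge p>0$.

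**Assumption 2.3** ($m$ causes of failure)**.** The vectors $(\epsilon_t,U_{t,1},\dots,U_{t,m})$ are i.i.d. and independent of the learner's randomization. Each $U_{t,j}$ is uniform on $[0,1]$. For unknown functions $g_j:\mathcal X\to[0,1]$,
$$c_{t,j}=\mathbb 1\{U_{t,j}\le g_j(x_t)\},\qquad c_t=\prod_{j\le m}c_{t,j}.$$

The dependence within each vector is arbitrary and unknown. For $m=1$ we have $g=g_1$. After a change of variable, this is the threshold mechanism in the benchmarks of Iwazaki et al. [2025], with the disturbance now allowed to affect the noise.

Call $h$ *smooth* if $\|h-a\|_k\le B$ for some constant $a$. We study four classes, all subject to Assumptions 2.1–2.2.

- $\mathcal P_{\rm gen}$: $g$ is smooth. This is the model of Iwazaki et al. [2025]. They take $a=1/2$, as do our hard instances for this class.
- $\mathcal P_m$: Assumption 2.3 holds with smooth $g_j$, and the learner sees every $c_{t,j}$.
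- $\mathcal P_{\rm hid}$: as $\mathcal P_2$, but the only label seen is $c_t$.
- $\mathcal P_1^\beta$, for $\beta\in(0,1]$: Assumption 2.3 holds with $m=1$, and $|g(x)-g(x')|\le B\|x-x'\|^\beta$.

Constants $c,C,K>0$ depend only on $d,m,\nu,\ell,B,\sigma,p,\beta,\delta$. All bounds are for $T$ larger than such a constant. The SE space embeds continuously in every Matérn space, so it suffices to prove upper bounds for Matérn kernels.

**Local Polynomial Estimators** For an integer $M$, put $w=1/M$ and $\eta=w^\nu$. Divide $\mathcal X$ into cubes of side $w$, and consider their $(2M+1)^d$ closed faces of all dimensions $0,\dots,d$. Exactly one face $Q^*$ has $x^*$ in its relative interior. We rescale each face to a unit cube. On a face, $\Pi$ denotes the polynomials of degree at most $\lfloor\nu\rfloor$.

Every finite-dimensional space of bounded functions on a set has *nodes* $z_i$ and a *nodal basis* $v_i$ such that
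$$|v_i|\le2,\qquad v=\sum_i v(z_i)v_i\quad\text{for all }v\text{ in the space}.\tag{1}$$
Indeed, choose nodes whose interpolation determinant is at least half its supremum in absolute value, and apply Cramer's rule. This is the classical Fekete construction.

**Confidence Bounds** To compare inputs $z$ and $z'$, query each $n$ times. Put $\omega=\min\{1/(2B),\,p/(4\sigma)\}$, and let $W,W'$ be the two averages of $c_te^{\mathrm i\omega y_t}$. Define
$$\hat\Delta_n(z,z')=\omega^{-1}\operatorname{Arg}\big(W\,\overline{W'}\big),\qquad\operatorname{Arg}0=0.$$

**Lemma 2.4.** *Suppose Assumptions 2.1–2.3 hold and $g(z),g(z')\ge p/2$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$\big|\hat\Delta_n(z,z')-[f(z)-f(z')]\big|\le C\Big(\sqrt{\tfrac{\ln(8/\delta')}{n}}+\sum_j|g_j(z)-g_j(z')|\Big).$$

The proof is in Appendix A. Our algorithms round $\hat\Delta_n$ to a multiple of $\eta$. All their choices then depend on finitely many possible values, so they are measurable.

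## 3 MATCHING STRATEGY UNDER INFORMATIVE FAILURES

**Drawback of SF-GP-UCB** Selection bias defeats both the existing algorithm and every method based on identifying the optimum.

**Proposition 3.1.** *i) There is a three-point instance with one cause of failure, satisfying the hypotheses of Theorem 3.3 of Iwazaki et al. [2025], on which SF-GP-UCB has $r_T\ge1/5$ for every $T$.*

*ii) Let $p\le1/2$. For any algorithm and any $T$, there is an instance in $\mathcal P_1$ on which the recommended point $\hat x_T$ has $f(x^*)-f(\hat x_T)\ge c$ with probability at least $1/2$.*

The step that fails in their analysis is Lemma A.1. That step is valid if the noise is also centered and sub-Gaussian given $c_t=1$. This is what we mean by uninformative failures.

**Warmup: Grid Search** Without some structure, the observations cannot improve the worst-case rate.

**Theorem 3.2.** *Let $p\le1/2$. For both kernels, $R_T(\mathcal P_{\rm gen})$ and $R_T(\mathcal P_{\rm hid})$ are $\Theta(T^{-2/d})$. A fixed grid attains this rate.*

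The hard instance is an instrument that fails by underflow or overflow without reporting which. For $d\ge5$, the theorem shows that no algorithm attains an exponent near $1/2$ on $\mathcal P_{\rm gen}$.

**Proposed Algorithm: Match-and-Sweep** By Lemma 2.4, we can learn differences of $f$ within a level set of $(g_1,\dots,g_m)$. Differences between level sets may stay hidden. We therefore search finely across level sets, which involves $m$ directions, and coarsely within them.

The difficulty is that level sets may be singular or disconnected, and their maximizers may be degenerate. The next lemma handles all these cases uniformly. A set has *bounded complexity* if it is defined by a first-order formula of bounded size in polynomial inequalities of bounded degree. The coefficients may be arbitrary reals. We assume
$$1\le m\le d,\qquad m(\nu-2)\le4\nu.\tag{2}$$
The last inequality is automatic for $m\le4$.

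**Lemma 3.3** (Sweep)**.** *Let $Q$ be a face and $A\subset Q$ a compact set of bounded complexity. Let $G\in\Pi^m$, $\hat P\in\Pi$ and $\xi\ge\eta$. From these data one can choose a set $\mathrm{Sweep}(A,G,\hat P,\xi)\subset A$ of at most $C\eta^{-2}$ points with the following property. Suppose $Q=Q^*$, $x^*\in A$, and*
$$|(f-\hat P)(x)-(f-\hat P)(x')|\le\xi\quad\text{for all }x,x'\in A\text{ with }G(x)=G(x').\tag{3}$$
*Then some point $x$ of this set satisfies $f(x^*)-f(x)\le C(\xi/\eta)\,w^{(2\nu+d)\alpha_m}$.*

Put $L=\lceil(2/p)\ln(3/\delta)\rceil$. Both of our algorithms query every vertex of the grid $L$ times, and treat the other faces as described.

> **Algorithm 1** (Match-and-Sweep). Set $n=\lceil\eta^{-2}\rceil$. For each face $Q$:
>
> 1. Take nodes $z_i$ and a nodal basis $v_i$ of $\Pi$. Query each node $n$ times. Set $G_j=\sum_i\bar c_{ij}v_i$, where $\bar c_{ij}$ is the average of label $j$ at $z_i$.
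> 2. Let $\Gamma=\{(x,x')\in Q^2:G(x)=G(x')\}$. For the space $\{R(x)-R(x'):R\in\Pi\}$ of functions on $\Gamma$, take new nodes $(z_i,z_i')$ and a nodal basis $R_i(x)-R_i(x')$. Set $\hat P=\sum_i\hat\Delta_n(z_i,z_i')R_i$.
> 3. Query each point of $\mathrm{Sweep}(Q,G,\hat P,K\eta)$ exactly $L$ times.

**Theorem 3.4** (Regret upper bound)**.** *Let $k$ be Matérn and assume (2). For a suitable constant $K$ and a suitable $M\asymp T^{1/(2\nu+d)}$, Algorithm 1 uses at most $T$ queries. On every instance of $\mathcal P_m$, with probability at least $1-\delta$,*
$$r_T\le CT^{-\alpha_m}.$$

Letting $\nu$ grow gives $R_T(\mathcal P_m)\le T^{-(d+4-m)/(2d)+o(1)}$ for the SE kernel and $m\le\min\{4,d\}$. The proofs for this section are in Appendix B.

Knowledge of $p$ and $T$ is unnecessary. For each $j\ge1$, give a fraction $2^{-j}$ of the steps to a copy tuned for $p=2^{-j}$, and restart that copy with doubling horizons. Extra queries never increase $r_T$, so only the constants change.

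**Limitations of Our Analysis** The results concern query complexity on a cube. The constants are not explicit, and we do not optimize their dependence on $p$ or $d$. We claim no computational efficiency and report no experiments. The case $m(\nu-2)>4\nu$, which requires at least five causes, is left open.

## 4 MATCHING WITHOUT LEARNING THE SUCCESS FUNCTION

Algorithm 1 estimates each $g_j$ to accuracy $\eta$, so it needs $g_j$ to be as smooth as $f$. With one cause, a topological argument removes this requirement.

A *swap path* is a continuous path $(z(s),z'(s))$ in $Q^2$, $s\in[0,1]$, with $z(1)=z'(0)$ and $z'(1)=z(0)$. The difference $g(z(s))-g(z'(s))$ takes opposite values at the two ends. Bisection therefore finds a nearly matched pair on any such path, however rough $g$ is.

The pair is useful if its difference in $f$ is still uncertain. The next lemma says that either some swap path consists entirely of useful pairs, or the remaining uncertainty is essentially one-dimensional. It is in the spirit of the span of a continuum [Lelek, 1964].

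**Lemma 4.1** (Dichotomy)**.** *Let $\Phi\in\Pi^N$ with $2\le N\le\dim\Pi$. At least one of the following holds.*

*(a) There is a $C$-Lipschitz swap path with $\|\Phi(z(s))-\Phi(z'(s))\|\ge1$ for all $s$.*

*(b) $Q$ is covered by at most $C$ compact sets $A$ of bounded complexity. Each has an index $i(A)$ such that $\|\Phi(x)-\Phi(x')\|\le C$ whenever $x,x'\in A$ and $\Phi_{i(A)}(x)=\Phi_{i(A)}(x')$.*

Let $\varphi$ be the vector of nonconstant monomials in $\Pi$.

> **Algorithm 2** (Bisect-and-Sweep). Set $n=\lceil\eta^{-2}\ln(1/\eta)\rceil$. For each face $Q$, start with $V=\eta^2I$ and $q=0$.
>
> 1. While (a) holds for $\Phi=V^{-1/2}\varphi$:
>    - Bisect the swap path $\lceil\beta^{-1}\log_2(1/\eta)\rceil$ times, estimating each value of $g$ from $n$ queries. Let $(z,z')$ be the pair at the left end of the final interval.
>    - With $u=\varphi(z)-\varphi(z')$, add $uu^\top$ to $V$ and $\hat\Delta_n(z,z')u$ to $q$.
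> 2. Set $\hat P=(V^{-1}q)^\top\varphi$.
> 3. For each $A$ in (b), query each point of $\mathrm{Sweep}\big(A,\Phi_{i(A)},\hat P,K\eta\sqrt{\ln(1/\eta)}\big)$ exactly $L$ times.

**Theorem 4.2.** *Let $k$ be Matérn with $\nu>2$, and let $\beta\in(0,1]$. For suitable $K$ and $M$, Algorithm 2 uses at most $T$ queries. On every instance of $\mathcal P_1^\beta$, with probability at least $1-\delta$,*
$$r_T\le CT^{-\alpha_1}(\ln T)^{3\alpha_1+1/2}.$$

The proof is in Appendix C. The exponent does not depend on $\beta$. In particular, $g$ may lie in a Matérn RKHS of any smoothness.

The theorem also holds for uninformative failures with noise that is not i.i.d. In that case, let $\hat\Delta_n$ be the difference of the mean successful outputs, clipped to $[-2B,2B]$, or zero if either input never succeeds. Azuma's inequality for $\sum c_t$ and $\sum c_t\epsilon_t$ gives the bound of Lemma 2.4, which is the only property of the noise that we use. Since $\alpha_1>\nu/(2\nu+d)$, this improves the earlier Matérn bound on the cube for $\nu>2$. Letting $\nu$ grow improves the earlier SE bound.

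## 5 LOWER BOUNDS FOR MATÉRN AND SE RKHS

**Theorem 5.1.** *Let $1\le m\le d$ and $p\le2^{-m}$.*

*i) For a Matérn kernel satisfying (2), $R_T(\mathcal P_m)\ge cT^{-\alpha_m}$.*

*ii) For the SE kernel, $R_T(\mathcal P_m)\ge cT^{-(d+4-m)/(2d)}(\ln T)^{-d/2-1}$.*

*For $m=1$, both bounds also hold for $\mathcal P_1^\beta$.*

Together with Theorem 3.4, part i) gives $R_T(\mathcal P_m)=\Theta(T^{-\alpha_m})$.

The proof, in Appendix D, hides $m$ coordinates of the maximizer in the selection bias. It hides the other coordinates in the noise, using the bump method of Scarlett et al. [2017] in the Matérn case. All hard instances share the same functions $g_j$ and the same marginal noise law. The bounds therefore hold even if the learner knows both.

## 6 CONCLUSIONS

Informative failures prevent the learner from identifying the optimum. If there is one cause of failure, the learner can nevertheless succeed near the optimum at a rate faster than previously guaranteed for unbiased data. Within the range (2), each recorded cause removes a fraction $1/d$ of the gain in exponent that learning offers over grid search. Two unrecorded causes remove all of it. For $d\ge3$, recording why an experiment failed thus gives a polynomial improvement in minimax regret.

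## A PRELIMINARIES FOR PROOFS

Sets of bounded complexity belong to finitely many semialgebraic families. The cell decomposition and monotonicity theorems therefore apply to them with boundedly many pieces, each of bounded complexity [van den Dries, 1998]. We also use the following result, after an affine rescaling.

**Lemma A.1** (Theorem 2 of Binyamini and Novikov [2020], with the uniformity in families stated after it)**.** *Let $Z\subset[-2,2]^n$ have bounded complexity. Then $Z$ is the union of the images of at most $C$ maps $\psi:I_1\times\dots\times I_n\to Z$ such that:*

- *each $I_i$ is $(0,1)$ or $\{0\}$, and at most $\dim Z$ of them are intervals;*
- *$\psi$ is twice continuously differentiable, with $\|\psi\|_{C^2}\le C$;*
- *the $i$-th component of $\psi$ depends only on the first $i$ variables.*

**Lemma A.2.** *Let $\|h\|_k\le B$. On each rescaled face there is $P_h\in\Pi$ with $\|h-P_h\|_{C^2}\le C\eta$. Moreover, for small $w$, the following hold on $Q^*$ in all four classes:*

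- *$g\ge p/2$, and $x^*$ maximizes $f$;*
- *$f(x^*)-f\le Cw^2$;*
- *the first and second derivatives of $P_f$ are at most $Cw^2$ in absolute value.*

*Proof.* The Matérn norm is equivalent to the Sobolev norm of order $\nu+d/2$ [Wendland, 2004]. Extend $h$ to $\mathbb R^d$ with bounded norm, and split its Fourier transform at frequency $1/w$ to get $h=h_{\rm lo}+h_{\rm hi}$. By Cauchy–Schwarz,
$$\|D^jh_{\rm hi}\|_\infty\le C\Big(\int_{\|\zeta\|>1/w}\|\zeta\|^{2j-2\nu-d}\,d\zeta\Big)^{1/2}\le Cw^{\nu-j}\qquad(j<\nu).$$
Integrating over $\|\zeta\|\le1/w$ instead gives $\|D^jh_{\rm lo}\|_\infty\le Cw^{\nu-j}$ for $j>\nu$. Let $P_h$ be the Taylor polynomial of $h_{\rm lo}$ of degree $\lfloor\nu\rfloor$ at a point of the face. Rescaling multiplies $j$-th derivatives by $w^j$, which proves the first claim.

Since $\nu>2$, smooth functions have bounded first and second derivatives. Under Assumption 2.3, $|g(x)-g(x')|\le\sum_j|g_j(x)-g_j(x')|$. Thus $g$ is Hölder in every class, and $g\ge p/2$ on $Q^*$ for small $w$.

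Hence $x^*$ is an interior maximizer of $f$ on $Q^*$, and the gradient along $Q^*$ vanishes there. The rescaled second derivatives of $f$ are $O(w^2)$. So the rescaled first derivatives and $f(x^*)-f$ are also $O(w^2)$. The bounds for $P_f$ follow from $\eta\le w^2$. □

*Proof of Lemma 2.4.* For $u\in[0,1]^m$, put
$$\Lambda(u)=\mathbb E\big[e^{\mathrm i\omega\epsilon}\,\mathbb 1\{U_j\le u_j\text{ for all }j\}\big].$$
The marginals of $U$ are uniform, so $|\Lambda(u)-\Lambda(u')|\le\|u-u'\|_1$. Take $u=(g_j(z))_j$ and $u'=(g_j(z'))_j$. Then $\mathbb EW=e^{\mathrm i\omega f(z)}\Lambda(u)$, and similarly for $W'$. Also $|\Lambda(u)-g(z)|\le\omega\,\mathbb E|\epsilon|\le p/4$, so $|\Lambda(u)|\ge p/4$.

Apply Hoeffding's inequality to the real and imaginary parts of $W$ and $W'$. With probability at least $1-\delta'$,
$$\Big|W\overline{W'}-|\Lambda(u)|^2e^{\mathrm i\omega[f(z)-f(z')]}\Big|\le E:=C\sqrt{\ln(8/\delta')/n}+\|u-u'\|_1.$$
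The true angle lies in $[-1,1]$. If $E\le p^2/32$, the angular error is at most $\arcsin(16E/p^2)\le\min\{\pi/6,\,CE\}$, so the branch cut is not crossed. If $E>p^2/32$, the claim follows from $|\hat\Delta_n|\le\pi/\omega$. □

The next construction drives the lower bounds. Put $b=\sigma/\sqrt{2m}$.

**Lemma A.3** (Hiding)**.** *Let $g_1,\dots,g_m$ take values in a closed interval $I\subset[1/2,3/4]$, and let $\lambda_j:I\to[-b/4,b/4]$ be $b$-Lipschitz. There is a law of $(\epsilon,U)$ satisfying Assumptions 2.1 and 2.3 under which the observations depend on $(f,\lambda_1,\dots,\lambda_m)$ only through*
$$h=f-\sum_j\lambda_j\circ g_j.$$
*For one query at $x$, the Kullback–Leibler divergence between the observation laws for residuals $0$ and $h$ is at most $h(x)^2/\sigma^2$.*

*Proof.* Extend $\lambda_j$ to a $b$-Lipschitz function on $[0,1]$ with $\lambda_j(1)=0$. The intervals
$$H_j(u)=[-\lambda_j(u)-bu,\ -\lambda_j(u)+bu]$$
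increase with $u$, and $H_j(1)=[-b,b]$. Take independent variables $\zeta_1,\dots,\zeta_m$, uniform on $[-b,b]$, and $\zeta_0\sim\mathcal N(0,\sigma^2/2)$. Set
$$U_j=\min\{u:\zeta_j\in H_j(u)\},\qquad\epsilon=\zeta_0+\zeta_1+\dots+\zeta_m.$$
The $U_j$ are independent and uniform. The noise is centered, with variance proxy $\sigma^2/2+mb^2=\sigma^2$.

Given success at $x$, the variables $\zeta_j+\lambda_j(g_j(x))$ are independent and uniform on $[-bg_j(x),bg_j(x)]$. The output is their sum plus $h(x)+\zeta_0$. The divergence bound follows from the Gaussian formula and data processing. □

## B PROOFS OF SECTION 3

### B.1 Proof of Proposition 3.1

i) Take the domain $\{(1,0),(0,1),(0.6,0.6)\}$, the linear kernel for $f$, and the constant kernel for $g$. Both information gains are $O(\ln T)$. Let $f(x)=x_1+x_2$, $g\equiv1/2$, and $\epsilon_t=1-2c_t$, which is centered and $1$-sub-Gaussian.

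The upper confidence bound for $g$ is the same at all three points, and the threshold of SF-GP-UCB never exceeds it. So no point is ever excluded.

Suppose only the first two points have been queried. Every successful output is then $0$, so the posterior mean of $f$ is zero. If the posterior variances at those points are $s_1^2$ and $s_2^2$, the variance at the third is $0.36(s_1^2+s_2^2)<\max\{s_1^2,s_2^2\}$. By induction, the third point is never queried. Its value is $1.2$, while the others have value $1$.

ii) Take $g=1/2+\kappa_0k(\cdot,0)$ and $f_\pm=\pm\kappa k(\cdot,0)$, with $\kappa_0$ and $\kappa/\kappa_0$ small constants. Apply Lemma A.3 with $\lambda(u)=\pm(\kappa/\kappa_0)(u-1/2)$. Both instances have $h=0$, so their data have the same law. At every input, the two optimality gaps sum to $\max f_+-\min f_+>0$. Hence, on one of the instances, the gap of $\hat x_T$ is at least half this sum with probability at least $1/2$. □

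### B.2 Proof of Theorem 3.2

For the upper bound, query each grid vertex $L$ times, with $M\asymp T^{1/d}$. By Lemma A.2, a vertex of $Q^*$ has gap at most $Cw^2$. It succeeds at least once with probability at least $1-\delta$.

For the lower bound, let $a\in\mathcal X$ and
$$f_a(x)=-\kappa\|x-a\|^2e^{-\|x\|^2/(2\ell^2)},$$
with $\kappa$ a small constant. Its norm is $O(\kappa)$ in both spaces, by the expansion in Appendix D. In particular, we may assume $|f_a|\le\sigma/2$. Let $\epsilon_t$ be uniform on $[-\sigma,\sigma]$, and set
$$c_t=\mathbb 1\{|f_a(x_t)+\epsilon_t|\le\sigma/2\}.$$
Then $g\equiv1/2$, so the instance is in $\mathcal P_{\rm gen}$. It is also in $\mathcal P_{\rm hid}$, with
$$U_1=\frac{\sigma+\epsilon}{2\sigma},\quad U_2=1-U_1,\quad g_1=\frac34-\frac{f_a}{2\sigma},\quad g_2=\frac34+\frac{f_a}{2\sigma}.$$

A successful output is uniform on $[-\sigma/2,\sigma/2]$ for every $a$. If $a$ is uniform on $\mathcal X$, the queries are therefore independent of $a$. This gives $\mathbb P(r_T\le\rho)\le CT\rho^{d/2}$, which is at most $1/2$ for $\rho=cT^{-2/d}$. □

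### B.3 Proof of Lemma 3.3

*Construction.* Multiplying $G$ by a positive number preserves its level sets, so assume $|G_j|\le1$. For $x\in A$, let $\pi(x)$ be the lexicographically first maximizer of $\hat P$ on $\{x'\in A:G(x')=G(x)\}$. Note that $\pi(x)$ depends only on $G(x)$. Define
$$S=\{x\in A:\hat P(\pi(x))-\hat P(x)\le\xi\}.$$
Let $v=(v_i)$ be a nodal basis of the space $\{R-R\circ\pi:R\in\Pi\}$ of functions on $S$. The set
$$Z=\{(G(x),\,x,\,\pi(x),\,v(x)):x\in S\}$$
has bounded complexity, dimension at most $d$, and coordinates in $[-2,2]$.

Apply Lemma A.1 to $Z$. In each map, drop the singleton factors and let $\phi:(0,1)^r\to S$ be the block of components corresponding to $x$. We obtain at most $C$ charts $\phi$ covering $S$, with two properties.

- We have $r\le d$, and the maps $\phi$, $\pi\circ\phi$ and $v_i\circ\phi$ have $C^2$ norm at most $C$.
- The map $G\circ\phi$ depends only on the first $r_0$ variables, for some $r_0\le m$. Hence so does $\pi\circ\phi$.

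Put
$$\rho=w^{(2\nu+d)\alpha_m}=w^{\nu+[4\nu-m(\nu-2)]/d}.$$
By (2), $\rho\le\eta\le w^2$. Let $N_1=\lceil\sqrt{w^2/\rho}\,\rceil$ and $N_2=\lceil\sqrt{\eta/\rho}\,\rceil$. In each chart, take the midpoint grid with $N_1$ points along each of the first $r_0$ axes and $N_2$ along each other axis. The sweep set is the union of the images of these grids. Each grid has size
$$N_1^{r_0}N_2^{r-r_0}\le N_1^mN_2^{d-m}\le2^dw^m\eta^{(d-m)/2}\rho^{-d/2}=2^d\eta^{-2}.$$

*Guarantee.* By Lemma A.2, $f(\pi(x^*))\le f(x^*)$. With (3), this gives $x^*\in S$. So $x^*=\phi(s^*)$ for some chart $\phi$.

Write $P=P_f$. The definition of $S$, condition (3), and $|f-P|\le C\eta$ give $|P-P\circ\pi|\le C\xi$ on $S$. By (1), $P-P\circ\pi$ is a combination of the $v_i$ with coefficients of size at most $C\xi$. Now decompose
$$f\circ\phi=\underbrace{P\circ\pi\circ\phi}_{F_1}+\underbrace{(P-P\circ\pi)\circ\phi+(f-P)\circ\phi}_{F_2}.$$
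The function $F_1$ depends only on the first $r_0$ variables. By Lemma A.2 and the chain rule, $\|\nabla^2F_1\|\le Cw^2$ and $\|\nabla^2F_2\|\le C\xi$.

The point $s^*$ maximizes $f\circ\phi$ on an open cube, so the gradient vanishes there. At the nearest grid point $s$, Taylor's theorem gives
$$f(x^*)-f(\phi(s))\le C\big(w^2N_1^{-2}+\xi N_2^{-2}\big)\le C(\xi/\eta)\rho.$$
If $r=0$, the chart is the single point $x^*$ and the claim is immediate. □

### B.4 Proof of Theorem 3.4

Each face costs at most $C\eta^{-2}$ queries, whatever the outcomes. The total is at most $CM^{2\nu+d}$, so some $M\asymp T^{1/(2\nu+d)}$ meets the budget. Only $Q^*$ matters for the regret, and no union bound over faces is needed.

By Hoeffding's inequality, with probability at least $1-\delta/3$, all averages in step 1 on $Q^*$ have error at most $C\eta$. By Lemma A.2, each $g_j$ is within $C\eta$ of a polynomial in $\Pi$. Then (1) gives $|G_j-g_j|\le C\eta$ on $Q^*$. Every pair in $\Gamma$ therefore satisfies $\sum_j|g_j(x)-g_j(x')|\le C\eta$.

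By Lemma 2.4, with conditional probability at least $1-\delta/3$, each comparison in step 2 is within $C\eta$ of $P_f(z_i)-P_f(z_i')$. On $\Gamma$, (1) gives
$$P_f(x)-P_f(x')=\sum_i[P_f(z_i)-P_f(z_i')]\,[R_i(x)-R_i(x')],$$
where $|R_i(x)-R_i(x')|\le2$. Hence (3) holds with $A=Q^*$ and $\xi=K\eta$ for a constant $K\ge1$.

Lemma 3.3 supplies a swept point with gap at most $Cw^{(2\nu+d)\alpha_m}\le CT^{-\alpha_m}$. All $L$ queries there fail with probability at most $(1-p/2)^L\le\delta/3$. □

## C PROOFS OF SECTION 4

### C.1 Proof of Lemma 4.1

Fix $i<j$, and let $Y=(\Phi_i,\Phi_j)(Q)\subset\mathbb R^2$. For $y\in Y$, let $\iota(y)$ be its lexicographically first preimage in $Q$. Decompose $\mathbb R^2$ into boundedly many semialgebraic cells, so that $Y$ is a union of cells and $\iota$ is continuous on each of those. Let $Z_{ij}$ be the union of the cells of dimension at most one.

*Case 1: for some pair $i<j$, some $y\in Y$ has distance greater than $1$ from $Z_{ij}$.* The closed unit disc about $y$ is connected and meets only open cells. It thus lies in one cell, which is contained in $Y$. With $e(s)=(\cos\pi s,\sin\pi s)$, set
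$$z(s)=\iota(y+e(s)),\qquad z'(s)=\iota(y-e(s)).$$
This is a swap path with $\|\Phi(z(s))-\Phi(z'(s))\|\ge2$.

Along the circle, each coordinate of $\iota$ takes values in $[0,1]$ and has boundedly many intervals of monotonicity. The path therefore has length at most $C$. Parametrizing it at constant speed gives (a).

*Case 2: for every pair, all of $Y$ lies within distance $1$ of $Z_{ij}$.* Each one-dimensional cell is a vertical interval or a graph over an interval. Cut the graphs into boundedly many points and $C^1$ arcs, so that on each arc the slope stays in $[-1,1]$, stays above $1$, or stays below $-1$. Every resulting piece of $Z_{ij}$ expresses one coordinate as a $1$-Lipschitz function of the other.

Choose one piece for each pair $i<j$. Let $A$ be the set of $x\in Q$ such that, for every pair, $(\Phi_i(x),\Phi_j(x))$ is at distance at most $1$ from the chosen piece. These sets are compact, have bounded complexity, and cover $Q$. There are at most $C$ of them.

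Fix $A$. Direct an edge from $i$ to $j$ if the chosen piece expresses coordinate $j$ as a $1$-Lipschitz function of coordinate $i$, and from $j$ to $i$ otherwise. Along any edge $i\to j$,
$$|\Phi_j(x)-\Phi_j(x')|\le|\Phi_i(x)-\Phi_i(x')|+4\qquad(x,x'\in A).$$
The edges form a tournament. In a tournament, a vertex of largest out-degree reaches every other vertex in at most two steps. Let $i(A)$ be such a vertex. Equality of $\Phi_{i(A)}$ at $x,x'\in A$ then forces $\|\Phi(x)-\Phi(x')\|_\infty\le8$, which gives (b). □

### C.2 Proof of Theorem 4.2

*Budget.* We use the determinant argument from linear bandits [Abbasi-Yadkori et al., 2011]. Every pair on the swap path has $u^\top V^{-1}u\ge1$, so each round at least doubles $\det V$. Since $\|u\|\le C$, after $J$ rounds we have $2^J\le(1+CJ/\eta^2)^N$. Thus $J\le C\ln(1/\eta)$ on every face, whatever the outcomes.

Each face therefore costs at most $C\eta^{-2}\ln^3(1/\eta)$ queries. We can meet the budget with $M^{2\nu+d}\asymp T/\ln^3T$.

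*Matching.* On $Q^*$, the algorithm makes $O(\ln^2(1/\eta))$ estimates of $g$ and comparisons. By Hoeffding's inequality, each estimate of $g$ has error at most $\eta$, except with conditional probability $\eta$. Apply Lemma 2.4 to each comparison with $\delta'=\eta$. For large $T$, all these bounds hold together with probability at least $1-\delta/2$. We work on this event.

Let $D(s)=g(z(s))-g(z'(s))$, and let $\hat D$ denote its estimates. The bisection starts with $\hat D(1):=-\hat D(0)$. It always keeps a half-interval whose endpoint estimates have nonpositive product.

The final interval has length at most $\eta^{1/\beta}$, so $D$ varies by at most $C\eta$ on it. Its endpoint estimates have errors at most $2\eta$ and nonpositive product. Hence $|D|\le C\eta$ at both endpoints. By Lemma 2.4, every comparison then has error at most $C\eta$.

*Estimation.* Write $P_f=P_f(0)+\theta^\top\varphi$, where $\|\theta\|\le C$ by Lemma A.2. The $l$-th comparison equals $\theta^\top u_l+e_l$ with $|e_l|\le C\eta$. For $\hat\theta=V^{-1}q$,
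$$\|\hat\theta-\theta\|_V=\Big\|\sum_le_lu_l-\eta^2\theta\Big\|_{V^{-1}}\le\Big(\sum_le_l^2\Big)^{1/2}+\eta\|\theta\|\le C\eta\sqrt{\ln(1/\eta)}.$$
Cauchy–Schwarz gives, for all $x,x'\in Q^*$,
$$|(f-\hat P)(x)-(f-\hat P)(x')|\le C\eta\sqrt{\ln(1/\eta)}\,\|\Phi(x)-\Phi(x')\|+C\eta.$$

*Sweep.* When the loop ends, (b) holds. Take a set $A$ containing $x^*$. The last display gives (3) with $G=\Phi_{i(A)}$ and $\xi=K\eta\sqrt{\ln(1/\eta)}$. By Lemma 3.3 with $m=1$, some swept point has gap at most
$$C\sqrt{\ln T}\,\big(\ln^3T/T\big)^{\alpha_1}.$$
It succeeds at least once with probability at least $1-\delta/3$. □

## D PROOF OF THEOREM 5.1

**A general bound.** We construct objectives $f_a$ with unique maximizer $a\in\mathcal X$. The functions $g_j\ge1/2$ do not depend on $a$, and the noise comes from Lemma A.3. Thus $g\ge2^{-m}\ge p$. Let $h_a$ be the residual in that lemma.

Fix an algorithm. Let $\mathbb P_a$ be the law of its history on instance $a$, and $\mathbb P_\circ$ the law for residual zero. The chain rule gives
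$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_a)\le\sigma^{-2}\,\mathbb E_\circ\sum_{t\le T}h_a(x_t)^2.$$
The event $r_T\le\rho$ requires some query to have gap at most $\rho$. A union bound under $\mathbb P_\circ$, together with Pinsker's and Jensen's inequalities, gives
$$\int\mathbb P_a(r_T\le\rho)\,da\le T\sup_x\operatorname{vol}\{a:f_a(a)-f_a(x)\le\rho\}+\Big(\frac T{2\sigma^2}\sup_x\int h_a(x)^2\,da\Big)^{1/2}.\tag{4}$$
If both terms are at most $1/4$, some instance has $\mathbb P_a(r_T>\rho)\ge1/2>\delta$. Then $R_T\ge\rho$.

In both constructions, $\kappa_0\le1/4$ and $\kappa=\kappa_0\min\{1,b/2\}$. We define
$$\lambda_j(1/2+\kappa_0s)=-\kappa(s-a_j)^2,\qquad s\in[0,1].$$
These functions satisfy the hypotheses of Lemma A.3. Below, $x_j$ denotes the $j$-th coordinate of $x$.

**i) Matérn kernel.** Put $w=T^{-1/(2\nu+d)}$. Let $\Psi(z)=\exp\big(1-1/(1-\|z\|^2)\big)$ on the open unit ball, and $\Psi=0$ elsewhere. Then $\Psi(0)=1$ and $1-\Psi(z)\ge\min\{1,\|z\|^2\}$. Set
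$$g_j(x)=\tfrac12+\kappa_0x_j,\qquad f_a(x)=-\kappa\sum_{j\le m}(x_j-a_j)^2+\kappa w^\nu\Psi\Big(\frac{x-a}w\Big).$$
By scaling, $w^\nu\Psi((\cdot-a)/w)$ has bounded Sobolev norm of order $\nu+d/2$. All norm constraints therefore hold when $\kappa_0$ is a small constant.

The residual $h_a$ is the bump term, so $\int h_a(x)^2\,da\le2^d\kappa^2w^{2\nu+d}=2^d\kappa^2/T$. The second term of (4) is at most $1/4$ for small $\kappa_0$.

Take $\rho=c_0\kappa T^{-\alpha_m}$ with $c_0<1$. By (2), $\rho<\kappa w^\nu$. A gap of at most $\rho$ then forces
$$|x_j-a_j|\le\sqrt{\rho/\kappa}\quad(j\le m),\qquad|x_j-a_j|\le w^{-(\nu-2)/2}\sqrt{\rho/\kappa}\quad(j>m).$$
The volume in (4) is thus at most
$$(4\rho/\kappa)^{d/2}\,w^{-(\nu-2)(d-m)/2}=(4c_0)^{d/2}/T.$$
A small $c_0$ completes this case.

**ii) SE kernel.** Nonzero polynomials do not belong to this RKHS, so we multiply them by an approximation of the constant $1$. With $N=\lceil\ln T\rceil$ and $z_i=x_i/\ell$, define
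$$\chi(x)=\prod_{i\le d}\Big(e^{-z_i^2/2}\sum_{n\le N}\frac{(z_i^2/2)^n}{n!}\Big).$$
By Taylor's theorem, $0\le1-\chi\le d(2\ell^2)^{-N-1}/(N+1)!\le1/T$ on $\mathcal X$ for large $T$.

The functions $e_n(z)=z^ne^{-z^2/2}/\sqrt{n!}$ form an orthonormal basis of the SE space on the line. For $r\le2$, multiply one factor of $\chi$ by $z^r$. Its squared coefficient on $e_{2n+r}$ is
$$\frac{(2n+r)!}{4^n(n!)^2}\le(2N+2)^r\qquad(n\le N).$$
Taking tensor products gives $\|R\chi\|_k\le CN^{d/2+1}$ for every polynomial $R$ of degree at most two with bounded coefficients.

Choose $\kappa_0=cN^{-d/2-1}$, and set
$$g_j(x)=\tfrac12+\kappa_0x_j\chi(x),\qquad f_a(x)=-\kappa\chi(x)\Big[\sum_{j\le m}(x_j-a_j)^2+T^{-1/2}\sum_{j>m}(x_j-a_j)^2\Big].$$
All norm constraints hold for small $c$. Since $|1-\chi|\le1/T$, the residual satisfies
$$|h_a(x)|=\Big|f_a(x)+\kappa\sum_{j\le m}(x_j\chi(x)-a_j)^2\Big|\le C\kappa T^{-1/2}.$$
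The second term of (4) is therefore at most $1/4$.

Take $\rho=c_0\kappa T^{-(d+4-m)/(2d)}$. Since $\chi\ge1/2$, the volume in (4) is at most
$$(8\rho/\kappa)^{d/2}\,T^{(d-m)/4}=(8c_0)^{d/2}/T.$$
A small $c_0$ proves ii).

Finally, in both constructions we may make $\|g_1-1/2\|_k$ an arbitrarily small constant. The Lipschitz constant of $g_1$ is then small as well, so for $m=1$ the instances also belong to $\mathcal P_1^\beta$. □
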